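\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Spec}{\operatorname{Spec}}

\title{Lin's Structural Observability Theorem for Nonlinear Networks over Alphabets of Subpolynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin's theorem characterizes the marked digraphs that carry an observable linear system over the reals. This paper asks how much memory the vertices need for the same criterion to govern finite-valued networks. With linear or affine rules, some $n$-vertex digraphs need alphabets of size $\Omega(n)$. It is proved that nonlinear rules need only $n^{o(1)}$ symbols: for an absolute constant $C$ and every $b\ge C(\log n)^{7/8}$, a marked digraph is the interaction digraph of some observable network with $b$ bits per vertex if and only if it satisfies Lin's conditions. When all vertices have loops, or no cycle is longer than $\log n$, some alphabet of size $O(\log n\,(\log\log n)^2)$ suffices, and $(1-o(1))\ln n$ symbols can be necessary. The corresponding minimum realization problems are then solved by matchings. Finally, the worst-case alphabet size for controllability, with unused arcs allowed, is shown to be $(1+o(1))\sqrt{2\ln n/\ln\ln n}$.
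\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a digraph with $n\ge2$ vertices, loops allowed, and let $S\subseteq V$ be a set of marked vertices, the \emph{sensors}. A \emph{network on} $(G,S)$ over an alphabet $Q$ of finite size $q\ge2$ is a system
\begin{equation}\label{eq:net}
\left\{\begin{aligned}
&x_v[t+1]=f_v\big((x_u[t])_{(u,v)\in E}\big),\quad v\in V,\\
&y[t]=(x_v[t])_{v\in S},
\end{aligned}\right.
\end{equation}
with $x_v[t]\in Q$. If every $f_v$ depends on all of its arguments, then $G$ is the \emph{interaction digraph} of the network.

\begin{definition}
Network (\ref{eq:net}) is observable if distinct initial states produce distinct output sequences $(y[t])_{t\ge0}$.
\end{definition}

\begin{definition}
The marked digraph $(G,S)$ is a Lin graph if
\begin{itemize}
\item[(L1)] every vertex has a directed path to $S$, and
\item[(L2)] there is an injective map $\sigma:V\setminus S\to V$ with $(v,\sigma(v))\in E$ for all $v\in V\setminus S$.
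\end{itemize}
\end{definition}

\subsection{Background and Motivations}
One may ask whether a digraph forces observability, or whether it permits observability. Zhu, Lu, Ho and Cao \cite{zhu}, building on Weiss and Margaliot \cite{weiss}, treat the first question. Their structurally observable graphs split into paths that end at sensors and on which each vertex is the only in-neighbor of the next. They also minimize the number of vertices that must be marked or rewired to obtain such a graph. Since the guarantee covers all admissible dynamics, this number is often linear in $n$.

The second question arises when the rules can be designed. For real linear systems, the digraphs that permit observability are exactly the Lin graphs \cite{lin,shields}. Sundaram and Hadjicostis \cite{sundaram} developed a counterpart for agents with finite memory, using linear rules over a sufficiently large finite field. It is observed in \cite{zhu} that the requirement on the field can be relaxed for digraphs containing a structurally observable graph. This raises the question studied here: \emph{how large an alphabet does an arbitrary Lin graph need?}

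For nonlinear rules, Gadouleau \cite{gadouleau} proved that the largest possible number of images is given by a matching number over every alphabet with $q\ge3$. Section \ref{sec:star} shows that no fixed alphabet plays this role for observability. The numbers of sensors and control nodes in particular families of Boolean networks are studied in \cite{sun,fok}. To the best of our knowledge, no bound of $o(n)$ on the alphabet was known for general Lin graphs.

\subsection{Contributions of This Paper}
\begin{itemize}
\item[(1)] Every Lin graph is the interaction digraph of an observable network with $O((\log n)^{7/8})$ bits per vertex (Theorem \ref{thm:main}). Affine rules, even with vector states, can need $\log n-O(1)$ bits (Theorem \ref{thm:lower}).
\item[(2)] For Lin graphs with all loops present, or with no cycle longer than $\log n$, the worst-case memory is $(1+o(1))\log\log n$ bits per vertex (Theorems \ref{thm:lower} and \ref{thm:short}).
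\item[(3)] Over the alphabets in (1), the design versions of both minimum realization problems of \cite{zhu} are solvable in polynomial time (Corollary \ref{cor:min}).
\item[(4)] For controllability, with unused arcs allowed, the worst-case alphabet size is determined asymptotically (Theorem \ref{thm:control}).
\end{itemize}

The proofs borrow Lin's cactus decomposition \cite{lin}, vertex rankings of trees \cite{iyer}, heavy paths \cite{sleator}, the express lanes of skip lists \cite{pugh}, and a decomposition of Efron--Stein type \cite{efron}. The controllability proof uses P. Hall's idea of generating large direct powers of a simple group by few elements \cite{hall}.

Section \ref{sec:star} gives the lower bounds, and Section \ref{sec:rings} prepares the tools. Section \ref{sec:real} contains the two constructions. Section \ref{sec:further} treats minimum realization and controllability.

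\textbf{Notations:} $\log$ has base $2$, and $\F=\{0,1,\omega,\omega^2\}$ is the field with four elements. A \emph{signal} is a periodic function on $\mathbb Z$. Given data \emph{determine} a signal if any two periodic solutions of the equations at hand that share the data also share that signal.

\section{A Motivating Example: The Looped Star}\label{sec:star}
The \emph{looped star} has one sensor, $n-1$ leaves with an arc to the sensor, and a loop at every vertex. It is a Lin graph.

\begin{theorem}\label{thm:lower}
Consider an observable network on the looped star.
\begin{itemize}
\item[(1)] Its alphabet satisfies $q\ge(1-o(1))\ln n$.
\item[(2)] If $Q$ is a vector space over a finite field and all rules are affine, then $q>(n-1)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) From time $q$ on, every leaf has period $L=\operatorname{lcm}(1,\dots,q)$. For two trajectories, the pair of full states therefore repeats among the times $q+kL$, $0\le k\le q^2$. So outputs that agree for $q+q^2L$ steps agree forever, and counting states gives $n\le q+q^2L$. By the prime number theorem, $\ln L=(1+o(1))q$.

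(2) Write $Q=\F_p^k$ with $p$ prime. By taking differences we may assume that the rules are linear. The leaves reach the sensor only through a sequence $u[t]=\sum_iC_iA_i^tx_i[0]$. Every monic polynomial of degree $k$ divides $\prod_{j=1}^k(z^{p^j}-z)$, whose degree is less than $2q$. Hence $u$ is determined by fewer than $2q$ symbols. It must determine the $n-1$ leaves, so $n-1<2q$.
\end{proof}

\begin{remark}
The gap between these bounds suggests the construction. Sums of signals with distinct prime periods $p_1,\dots,p_k$ span at most $\sum p_j$ dimensions, whereas their products span $\prod p_j$ dimensions. The difficulty is that such signals must be produced inside the network, so their phases are unknown too.
\end{remark}

\section{Lin Graphs, Rings and Clocks}\label{sec:rings}
\begin{lemma}\label{lem:nec}
If some network on $(G,S)$ is observable, then $(G,S)$ is a Lin graph.
\end{lemma}
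\begin{proof}
A vertex without a path to $S$ never affects the output. If (L2) fails, Hall's marriage theorem gives a set $X\subseteq V\setminus S$ with fewer than $|X|$ out-neighbors. Then two states that differ only on $X$ have the same successor, and hence the same outputs.
\end{proof}

Now fix a Lin graph and a map $\sigma$. The arcs $(v,\sigma(v))$ partition $V$ into \emph{components}: paths ending at sensors, called \emph{stems}, and cycles, called \emph{rings}. By (L1), the rings can be listed so that each has an arc from one of its vertices, its \emph{exit}, to a stem or an earlier ring, its \emph{parent}. The components thus form trees rooted at the stems, which we treat separately. For the moment each component may have its own alphabet.

Let a component $A$ have vertices $v_1,\dots,v_{\ell_A}$ in order, the last being its exit or sensor. Vertex $v_k$ takes the symbol of $v_{k-1}$, where $v_0$ means $v_{\ell_A}$ on a ring and a constant on a stem. For each child whose exit arc enters $v_k$, it applies to this symbol a permutation that depends on the symbol at the child's exit. Vertex $v_1$ first applies a fixed permutation $\Phi_0$.

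Put $d_A=0$ for a stem, and $d_R=d_A+k-1$ for a child $R$ entering at $v_k$. Let $x_A(t)$ be the symbol at the last vertex of $A$ at time $t+d_A$. If $R_1,\dots,R_m$ are the children of $A$ in order, then
\begin{equation}\label{eq:lap}
x_A(t+\ell_A)=\Phi_m[x_{R_m}(t)]\cdots\Phi_1[x_{R_1}(t)]\,\Phi_0\,x_A(t),
\end{equation}
with a constant in place of $x_A(t)$ on a stem. We call this product a \emph{lap} and its $j$th step the \emph{slot} of $R_j$. Symbols will be tuples of \emph{registers}. On a stem, all $\F$-valued registers start each lap at $0$.

The rings together evolve by a triangular bijection. Each $x_R$ therefore extends to a signal.

\begin{lemma}\label{lem:reduce}
Suppose that, in each tree, the result of the stem's lap, as a function of $t$, determines the signals of all rings. Then the network is observable.

Suppose also that $A$ has alphabet $C_A\times\F^{D_A}$ with $D_A\ge1$, that the $C$-parts evolve autonomously, and that the rules for the $\F$-parts are affine once the $C$-parts are fixed. Then there is an observable network with alphabets $C_A\times\F^{2D_A}$ whose interaction digraph is exactly $G$.
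\end{lemma}
\begin{proof}
The signals $x_R$ give the states of all ring vertices at large times, and hence at all times by periodicity. The first $\ell_A$ outputs of a stem $A$ are then known permutations of its initial symbols.

For the second claim, add a second copy of the $\F$-part with the same rules. To its first register at $v$, add the first register of the original copy at every in-neighbor of $v$. Every arc now matters. Two trajectories with equal outputs agree in the original network. The difference of their second copies therefore solves the homogeneous equations and vanishes at the sensors. Adding it to the original copy gives a trajectory of the original network with unchanged output, so the difference is zero.
\end{proof}

A \emph{tone} is a pair of distinct primes, both at least $13$. We always work with a fixed family of disjoint tones. Let $T_R$ be the set of tones with a prime dividing $\ell_R$. A signal is \emph{free} of a tone if it has a period coprime to both primes.

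Let $f$ be an $\F$-valued signal with period $PP'$, where $P'$ is composed of the primes of the tone $i$ and $P$ is coprime to them. Define
\[
E_if(t)=\sum_{k=0}^{P'-1}f(t+kP).
\]
Since $P'$ is odd, this is an average, and it does not depend on the chosen period. The operator $E_i$ projects onto the signals free of $i$. It commutes with shifts, with the other $E_j$, and with multiplication by signals free of $i$. For a set $I$ of tones we have $f=\sum_{J\subseteq I}f_J$, where
\[
f_J=\prod_{i\in J}(1-E_i)\prod_{i\in I\setminus J}E_i\,f .
\]
Put $\Spec_If=\{J:f_J\ne0\}$, and let $\deg_If$ be the largest size of a member of $\Spec_If$.

A \emph{clock} of tone $i\notin T_R$ on a ring $R$ is a register $c$ with $c(t+\ell_R)=\gamma c(t)$, where $\gamma$ is a permutation whose cycle lengths are primes of $i$. The points of each $p$-cycle are numbered $0,\dots,p-1$ in order. An $\F$-valued function of $c$ is \emph{balanced} if it sums to zero on each cycle.

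\begin{lemma}\label{lem:spec}
Let $c$ be a clock of tone $i$ on $R$.
\begin{itemize}
\item[(1)] If $P$ is a multiple of $\ell_R$ coprime to the primes of $i$, then $k\mapsto c(t+kP)$ runs through a full cycle. Hence $E_ig(c)=0$ for balanced $g$.
\item[(2)] Every $J'\in\Spec_I(g(c)f)$ agrees with some $J\in\Spec_If$ outside $\{i\}\cup T_R$. If $g$ is balanced and $i\in I$, one can also require $i\in J\cup J'$.
\item[(3)] If $z(t+\ell_R)-z(t)=u(t)$ for signals $z,u$, then each $J\in\Spec_Iz$ belongs to $\Spec_Iu$ or is contained in $T_R$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (1) is immediate. For (2), choose $J$ with $(g(c)f_J)_{J'}\ne0$. The signal $g(c)$ is free of all tones outside $\{i\}\cup T_R$, which gives the first claim. If $i\notin J$, then $E_i(g(c)f_J)=f_JE_ig(c)=0$, so $i\in J'$. For (3), if $u_J=0$ then $z_J$ has period $\ell_R$.
\end{proof}

\section{Realization over Small Alphabets}\label{sec:real}
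We first treat the case in which enough tones avoid every $T_R$, and then remove this assumption.

\subsection{The Case of Few Prime Divisors}
\begin{theorem}\label{thm:short}
Let $(G,S)$ be a Lin graph with a map $\sigma$ whose ring lengths have at most $w$ distinct prime divisors in total. Put $k=w+\log n+2$. Then $G$ is the interaction digraph of an observable network with $q=O(k\log^2k)$.
\end{theorem}

By Chebyshev's bound there are $\Omega(\xi^2/\log^2\xi)$ pairs of primes in $[13,\xi]$. So $\Omega(\xi/\log^2\xi)$ pairs have the same sum $N\le2\xi$, and these pairs are disjoint. Take $\xi=O(k\log^2k)$ large enough and discard at most $w$ pairs. We obtain tones $1,\dots,5(\lfloor\log n\rfloor+1)$ that lie in no $T_R$.

Each ring has three registers: $X\in\F$, $\tau\in\F\setminus\{0\}$, and a clock $c$ on $N$ points, with one cycle for each prime of its tone. On each cycle define balanced functions by their values at $0,1,2,\dots$:
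\begin{align*}
g&=(\omega,\omega^2,1,1,1,1,1,\dots,1),\\
g'&=(1,1,\omega,\omega^2,1,1,1,\dots,1),\\
h&=(0,0,0,0,1,1,0,\dots,0).
\end{align*}
The \emph{message} of $R$ is $M_R=g(c_R)X_R+h(c_R)\tau_R$. Each ring is declared \emph{plain} or \emph{separating}, and its slot performs
\begin{align*}
X&\leftarrow X+M_R&&\text{(plain)},\\
(\tau,X)&\leftarrow\big(g'(c_R)\tau,\ g'(c_R)X+M_R\big)&&\text{(separating)}.
\end{align*}
Affine permutations of $\F$ have order dividing $6$. Hence the signals of a subtree are free of every tone not used in it.

\begin{lemma}\label{lem:three}
If $U$, $X$ and the nowhere zero signal $\tau$ are free of the tone of $c$, then $g'(c)U+g(c)X+h(c)\tau$ determines $c,U,X,\tau$.
\end{lemma}
\begin{proof}
Let $c$ lie on $R$. For two candidate solutions, choose a common period $P$ of their $U,X,\tau$ such that $P/\ell_R$ is an integer congruent to $1$ modulo both primes. Along $t+P\mathbb Z$ only the clock moves, one point per step.

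The observed value is $U+X$ at the points $6,\dots,p-1$, which form a majority, and it is different at $4$ and $5$. The least period thus identifies the cycle. Point $5$ is the only exceptional point followed by six majority values, which identifies the phase. The values at $0$, $4$ and $6$ then give $X$, $\tau$ and $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
A \emph{patch} is a rooted tree of rings considered on its own, and its output is the message of its root. A \emph{row} is a sequence of patches whose roots occupy consecutive slots. Its output is the value of $X$ that these slots produce from $X=0$. The output of the row of children of a ring $A$ is
\begin{equation}\label{eq:row}
X_A(t+\ell_A)-\frac{\tau_A(t+\ell_A)}{\tau_A(t)}X_A(t).
\end{equation}
A patch or row is \emph{solved} if tones and types have been assigned so that its output determines all its signals. The root of a patch needs no type for this. We show by induction on $a$ that patches and rows with fewer than $2^a$ rings can be solved with tones at most $5a$. The case $a=0$ is empty.

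\emph{Rows.} Choose a middle patch with at most half of the rings on either side, and make its root plain. Suppose it can be solved with tones at most $j$, where $j\ge5(a-1)$. We solve the row with tones at most $j+2$.

Let $L$ and $R$ be the roots of the patches just before and after the middle one. Make them separating, with tones $j+1$ and $j+2$. If either does not exist, omit the corresponding step. By induction, solve the row before $L$, the row after $R$, and the rows of children of $L$ and of $R$.

The output is $\Lambda Z+Z'$. Here $Z'$ is the output of the row after $R$, the nowhere zero factor $\Lambda$ depends only on the clocks of that row, and $Z=g'(c_R)U+M_R$, with $U$ the value entering the slot of $R$. Applying $E_{j+2}$ gives $Z'$, hence $\Lambda$, hence $Z$. Lemma \ref{lem:three} gives $U$ and the signals of $R$. Next, $E_{j+1}U$ is the output of the middle patch. Lemma \ref{lem:three}, applied to $U-E_{j+1}U$, gives the signals of $L$ and the output of the row before it. Formula (\ref{eq:row}) gives the two remaining outputs.

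\emph{Patches.} Choose a ring $A$ whose removal leaves pieces of at most half the size. By the previous step, its row of children can be solved with tones at most $5a-3$. Solve the outer patch, obtained by deleting the subtree of $A$, by induction. Make $A$ plain, with tone $j=5a-2$.

Then $E_jM_A=0$, and the clocks and registers $\tau$ of the outer patch are free of $j$. Replacing each outer $X$ by $E_jX$ therefore gives a solution of the outer patch on its own, whose output is $E_j$ of the true output. This determines all outer clocks and registers $\tau$. It also determines $X$ on the outer rings that are not ancestors of $A$, since there $X=E_jX$.

Now descend from the root to $A$. A known message gives $X$, and (\ref{eq:lap}) then gives the next message on the path. We obtain $M_A$, and Lemma \ref{lem:three} and (\ref{eq:row}) finish the patch.

Thus patches need tones at most $5a-2$, and rows need tones at most $5a$. The stem displays the output of its row of children. Lemma \ref{lem:reduce} now gives the theorem with $q=48N$.
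\end{proof}

\begin{remark}
If every vertex has a loop, one can take $w=0$. If no cycle is longer than $\log n$, then $w\le\log n$. Both classes contain the looped star, so for both the worst-case memory is $(1+o(1))\log\log n$ bits.
\end{remark}

\subsection{The Case of an Arbitrary Lin Graph}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every integer $b\ge C(\log n)^{7/8}$, an $n$-vertex marked digraph is the interaction digraph of an observable network with $q=2^b$ if and only if it is a Lin graph.
\end{theorem}

Necessity is Lemma \ref{lem:nec}. For sufficiency, the new obstacle is that a ring $R$ can imitate the tones in $T_R$, and every available tone may be imitated somewhere. We shall make each signal pass through few clocks, so that it can imitate few tones at once.

\subsubsection{Parameters and clocks}
Put
\begin{gather*}
s=\lceil(\log n)^{1/8}\rceil,\qquad B=\lceil n^{1/s}\rceil,\\
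\delta=(s+2)^3,\qquad W=\delta+1,\qquad K=5\delta .
\end{gather*}
We use $n$ only as an upper bound on the number of vertices. After enlarging $C$ we may therefore assume that $n$ is large, so that $B$ exceeds any fixed power of $\log n$. Both $s^7$ and $\log B$ are $O((\log n)^{7/8})$.

Form tones by pairing the primes in $[2^{b/20},2^{1+b/20}]$. For large $C$ there are at least $B^{155}$ tones, and all these primes exceed $B$. Since $n\le B^s$, we have $|T_R|\le s$.

Each component will use $O(s^7)$ registers over $\F$. Even after the doubling in Lemma \ref{lem:reduce}, these take at most $b/4$ bits. On a stem the remaining bits are simply passed along. On a ring they are divided among six clocks, each with at least $\lfloor b/8\rfloor$ bits: one \emph{hub clock} and five \emph{route clocks}. Each clock can be given any tone $\{p,p'\}$ outside $T_R$, because every integer at least $pp'$ is a nonnegative integer combination of $p$ and $p'$.

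For each clock we choose a balanced, nowhere zero function $g$ such that, for every scalar $\kappa$,
\begin{equation}\label{eq:rigid}
g(\gamma^kc)=\kappa\,g(\gamma^k\tilde c)\ \text{ for all }k
\quad\Longrightarrow\quad c=\tilde c .
\end{equation}
To see that this is possible, note that a $p$-cycle has at least $3^{p-2}$ balanced nowhere zero words. None is constant. Hence none is proportional to a nontrivial rotation of itself, since the cube of that rotation would fix it. The words form more than $2^b$ classes under rotation and scaling, so different cycles can receive different classes.

For $0\le k\le W$, let $m_k$ be the indicator of the points $k$ and $p-1$ on each $p$-cycle. These functions are balanced too.

Order the children of each component by the number of components in their subtrees. The $B$ largest are \emph{ordinary}, and any others are \emph{surplus}. A component with surplus children is a \emph{hub}. Cutting all surplus children from their parents divides the tree into \emph{regions}. The \emph{depth} of a region is the number of cuts above it. Each cut reduces the subtree size by a factor of at least $B$, so depths are at most $s$. The top component of a region will hold the region's output in a register $Y_0$.

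\subsubsection{Collecting the surplus children}
For $0\le j\le s$, divide the surplus slots of a hub into consecutive \emph{$j$-blocks} of $WB^j$ slots, the last possibly shorter. There is only one $s$-block. If a block has at least $W$ slots, its first $W$ slots form its \emph{window}.

For each level $j$ the hub has two \emph{banks}, each with registers numbered $0,\dots,W$. Successive $j$-blocks use the two banks alternately as their \emph{active} bank, and the other bank is \emph{resting}. The slots act as follows.
\begin{itemize}
\item The $a$th slot of a $0$-block adds the child's $Y_0$ to register $a$ of the active bank of level $0$.
\item Consider the $a$th slot of the window of a $j$-block, $j<s$. Let $c$ be the child's hub clock, and let $(f_0,\dots,f_W)$ be the resting bank of level $j$. In the active bank of level $j+1$, the slot adds $g(c)$ to register $0$ and $\sum_km_k(c)f_k$ to register $a$.
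\end{itemize}

\subsubsection{Collecting a region}
Joining each component to its largest child partitions a region into \emph{lines}. A path toward the root meets at most $1+\log n$ lines. Number the components of a line $r=0,1,\dots$ from the top. The \emph{route tree} of the region has the following nodes and edges, and its root is the $Y_0$ of the top component.
\begin{itemize}
\item \emph{Trunks.} The component at position $r$ has a register $Y_j$ for each $0\le j\le s$ with $Kj\le r$. Unless it is the root, this register has an edge to a register of the parent, namely
\[
\begin{cases}
Y_0&\text{if }r=Kj,\\
Y_{j+1}&\text{if }r>Kj,\ r\equiv Kj\pmod{B^{j+1}},\\
Y_j&\text{otherwise.}
\end{cases}
\]
The target exists because $K<B$ and $r<B^s$.
\item \emph{Labels.} The label of a ring is the product of $g(c)$ over all its clocks except the first route clock. It has an edge to the parent's $Y_0$, or to the ring's own $Y_0$ if the ring is the top of the region.
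\item \emph{Ports.} In a hub that is a ring, the value of each bank register at the start of the lap is a port. Each port has $K$ further registers of its own, with edges $\text{port}\to Z_1\to\dots\to Z_K\to Y_0$.
\end{itemize}
A component thus has $O(sWK)=O(s^7)$ registers over $\F$, as promised.

A \emph{route} is a directed path in this tree, and a \emph{junction} is a node with at least two incoming edges. The \emph{clocked} edges are the label edges, the edges leaving a register $Z_k$, and the trunk edges that begin a route of at most $K$ edges to a junction. In particular,
\begin{itemize}
\item[(M)] the last $K$ edges of a route ending at a junction are clocked, or all of its edges if it has fewer.
\end{itemize}

Each clocked edge receives a route clock of its own. A label edge uses the first route clock of its ring. The edges leaving the registers $Z_k$ use the second route clocks of distinct ordinary children, of which a hub has $B$. Trunk edges use the other three route clocks of the ring they leave.

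Three are enough. For $j\ge1$, a register $Y_j$ can be a junction only at a position congruent to $K(j-1)-1$ modulo $B^j$. A route leaves the index $j$ only from a position congruent to $Kj$ modulo $B^{j+1}$. So the edge leaving $Y_j$ at position $r$ is clocked only if $r\bmod B\in[K(j-1),K(j+1))$, which holds for at most two values $j\ge1$.

Once per lap, each edge adds its tail to its head, multiplied by $g(c)$ if the edge has clock $c$. The added term is the \emph{signal of the edge}. The addition takes place in the slot of the child involved, or in $\Phi_0$, before the clocks advance, if no child is involved. Since $Z_k$ changes once per lap, the value read from it is $Z_k(t)$ or $Z_k(t+\ell_A)$. All operations are permutations, and they are affine for fixed clocks.

Within a line, a route keeps an index $j$ for at most $B^{j+1}$ consecutive positions and meets at most $B$ junctions there. The index only increases, apart from one final return to $0$. Hence a route has at most
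\[
1+K(s+2)B(1+\log n)\le B^2
\]
clocked edges. Every node has degree at most $4B$, and all route trees together have at most $nB\le B^{s+1}$ nodes.

\subsubsection{Choosing the tones}
The \emph{shadow} of a node is the union of the sets $T_R$ over its own ring and the rings whose clocks lie on its route to the root. It has at most $B^3$ tones.

Choose at random disjoint sets of $B^{150}$ tones each, called \emph{palettes}: one set $\Pi_*$, and sets $\Pi_{\lambda,a}$ for $0\le\lambda\le s$ and $1\le a\le5$. They cover a fraction at most $B^{-4}$ of the tones. A given shadow therefore contains $s+2$ palette tones with probability at most $B^{-s-2}$. By the union bound we can fix the palettes so that
\begin{itemize}
\item[(S)] every shadow contains at most $s+1$ palette tones.
\end{itemize}

A ring $R$ at depth $\lambda$ takes the tone of its hub clock from $\Pi_*\setminus T_R$, and that of its $a$th route clock from $\Pi_{\lambda,a}\setminus T_R$. Let $I_\lambda$ be the union of $\Pi_*$ and all palettes of depth less than $\lambda$.

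\begin{lemma}\label{lem:degree}
For any such choice, every bank register of a hub at depth $\lambda$ has $\deg_{I_{\lambda+1}}\le\delta$ at every point of the lap.
\end{lemma}
\begin{proof}
Put $\Delta_\lambda=(s+2-\lambda)(s+1)^2$. We show by downward induction that the output of a region of depth $\lambda\ge1$ has $\deg_{I_\lambda}\le\Delta_\lambda$.

Assume this for depth $\lambda+1$, which is vacuous when $\lambda=s$. By Lemma \ref{lem:spec}(3), the banks of level $0$ at depth $\lambda$ have $\deg_{I_{\lambda+1}}\le\Delta_{\lambda+1}$. By parts (2) and (3) of that lemma, each further level adds at most $s+1$. So all banks have degree at most $\Delta_{\lambda+1}+s(s+1)\le\delta$.

The bound $\Delta_{\lambda+1}+s(s+1)$ also covers the labels, with respect to $I_\lambda$, and the sets $T_R$. The route clocks of the region have tones outside $I_\lambda$. Hence a member of $\Spec_{I_\lambda}$ can change along a route only within the shadow of the route's first node. By (S) this adds at most $s+1$, which gives $\Delta_\lambda$.
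\end{proof}

\begin{lemma}\label{lem:hub}
The hub clocks can be given tones so that the banks of a hub at the start and end of the lap determine the signals $Y_0$ of its surplus children.
\end{lemma}
\begin{proof}
Call two surplus children \emph{partners} if, for some $j$, they lie in windows of $j$-blocks within the same $(j+1)$-block. A ring has at most $sBW$ partners. Choose the tones greedily so that partners have different tones and the tone of a ring lies in no $T_R$ of a partner $R$.

The \emph{gain} of a block is the change of its active bank during the block. We claim that the gain of a $(j+1)$-block determines the resting banks read in the windows of its $j$-blocks. Let $I$ be the set of tones of the hub clocks in these windows, and let $I^a$ consist of those at the $a$th slots. A function of one such clock is free of the other tones in $I$. Applying $1-E_i$ to the gain of register $0$ thus isolates one term $g(c)$, which determines $c$ by (\ref{eq:rigid}).

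Now take two solutions with the same gain, and hence the same clocks. Let $f^{\nu}_k$ be the difference of their resting registers $k$ in window $\nu$. Then
\begin{equation}\label{eq:gain}
\sum_\nu\sum_km_k(c_{\nu,a})f^\nu_k=0\qquad(1\le a\le W),
\end{equation}
where $c_{\nu,a}$ is the clock at the $a$th slot of window $\nu$. Suppose some $f^\nu_k$ is nonzero, and let $J$ be maximal under inclusion in $\bigcup_{\nu,k}\Spec_If^\nu_k$. Lemma \ref{lem:degree} gives $|J|<W$, so $J$ misses some $I^a$. Apply
\[
\prod_{i\in J}(1-E_i)\prod_{i\in I\setminus(J\cup I^a)}E_i
\]
to (\ref{eq:gain}) for this $a$. The operator commutes with multiplication by $m_k(c_{\nu,a})$. By maximality of $J$, it replaces $f^\nu_k$ by $(f^\nu_k)_J$, which is free of all tones in $I^a$. Applying $1-E_i$ for $i\in I^a$ now separates the windows:
\[
\sum_km_k(c_{\nu,a})(f^\nu_k)_J=0\quad\text{for every }\nu .
\]
By Lemma \ref{lem:spec}(1) we can move $c_{\nu,a}$ to the point $k$ without changing the coefficients. So every $(f^\nu_k)_J$ vanishes, a contradiction. This proves the claim.

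The gain of the $s$-block is known. Suppose all gains of level $j+1$ are known. The active bank of a $j$-block ends with the value read in the next window of level $j$, or with its value at the end of the lap if there is no such window. It starts with its value at the end of the block two places earlier, or at the start of the lap. By the claim, all gains of level $j$ are known. The gains of level $0$ are the required signals.
\end{proof}

The next proof uses the local lemma \cite[Ch. 5]{alon}. Let finitely many events $\mathcal E$ depend on independent random variables, and let $z_{\mathcal E}\in(0,1)$. If $\Pr(\mathcal E)\le z_{\mathcal E}\prod(1-z_{\mathcal E'})$ for all $\mathcal E$, where $\mathcal E'$ ranges over the other events sharing a variable with $\mathcal E$, then some outcome avoids all the events.

\begin{lemma}\label{lem:split}
The route clocks can be given tones so that, at every junction, the sum of the incoming edge signals determines each of them.
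\end{lemma}
\begin{proof}
Fix a region of depth $\lambda$, and draw its tones independently and uniformly from the allowed sets. A \emph{pair} consists of two routes that end at the same junction through different edges. Let $d$ be their total number of clocked edges.

A route clock is \emph{involved} in the pair if it lies on one of these edges or is a factor of a label at which one of the routes starts. It is \emph{eligible} if it lies on one of the edges and is not such a factor. At most $d+8$ clocks are involved. The clock on a label edge is a factor of no label, so the number $d'$ of eligible clocks satisfies $d'\ge\max(1,d-8)\ge d/9$.

An eligible clock is \emph{good} if its tone belongs to no other involved clock and to neither shadow of the two first nodes. The pair is \emph{bad} if at most $d'/2$ clocks are good.

Reveal the involved tones one at a time, with the eligible ones last. Say that an eligible clock clashes if its tone lies in one of the two shadows or has already appeared. Each clash has conditional probability at most $B^{-146}$. An eligible clock that is not good either clashes or is the first holder of a tone that later causes a clash. So a bad pair has at least $d'/4\ge d/36$ clashes, and its probability is at most $2^dB^{-4d}$.

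A given clock is involved in at most $B^{2d}$ pairs with a given $d$. For $d\ge K$ this holds because there are at most $B^{2s+2}$ pairs in all. For $d<K$, property (M) shows that the pair forms a path of exactly $d$ edges. That path contains the clock's own edge or the label edge of its ring, which leaves at most $2d(4B)^d\le B^{2d}$ possibilities.

Take $z=B^{-3d}$ for each pair. These numbers sum to at most $1/2$ over the pairs involving one clock, so the product in the local lemma is at least $2^{-d-8}$. Since $2^dB^{-4d}\le2^{-d-8}B^{-3d}$, we can fix tones with no bad pair. Every pair then has a good clock. If one of its routes starts at a port, then $d\ge K$, and the pair has more than $2\delta$ good clocks.

Let $I=\bigcup_a\Pi_{\lambda,a}$. By Lemma \ref{lem:spec}, each member of $\Spec_I$ of an edge signal arises along a route ending with that edge, as follows. One starts with an initial set, which is
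\begin{itemize}
\item a subset of $T_R$, if the first node is a register of $R$;
\item a subset of $T_R$ together with some tones of the factors, if it is the label of $R$;
\item a set of at most $\delta$ tones, if it is a port (Lemma \ref{lem:degree}).
\end{itemize}
One then changes the set at each clocked edge as permitted by Lemma \ref{lem:spec}(2). The family of all sets obtainable in this way depends on the edge but not on the solution.

Suppose the same set is obtained along both routes of a pair. Some good clock has its tone $i$ outside both initial sets. On the route of that clock, $i$ enters the set at the clock's edge and never leaves. On the other route it never enters. This is a contradiction. The incoming edges of a junction thus have disjoint families, and each edge signal is the sum of the corresponding parts $f_J$ of the total $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
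We work down the tree of components. Suppose we know the change of every trunk register of $A$ during a lap, which is true for the stem. Lemma \ref{lem:split} gives the signals of all edges entering these registers.

The signal of a label edge is the product of $g(c)$ over the six clocks of a ring $R$. Their tones are distinct. By the Chinese remainder theorem, shifts by multiples of $\ell_R$ can advance any one of them while fixing the other five. So (\ref{eq:rigid}) determines all six. We thus know the clocks of the ordinary children of $A$, and those of $A$ if it is a ring at the top of a region.

Dividing by the known nonzero multipliers gives the trunk registers of the ordinary children. If $A$ is a hub and a ring, it also gives each $Z_K$. Taking lap differences and dividing repeatedly gives $Z_{K-1},\dots,Z_1$ and the ports, and so the banks at both ends of the lap. On a stem the banks are seen directly. Lemma \ref{lem:hub} then gives $Y_0$, the only trunk register, of each surplus child.

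The induction therefore continues at all children and determines all signals of all rings. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\section{Further Analysis}\label{sec:further}
\subsection{Minimum Realization with Designed Rules}
Fix $b$ as in Theorem \ref{thm:main}. Call a marked digraph \emph{realizable} if it is the interaction digraph of some observable network with $q=2^b$.

\begin{corollary}\label{cor:min}
A smallest set $S$ making $(G,S)$ realizable can be found in polynomial time.

Suppose that $S\ne\emptyset$ and $(G,S)$ is not realizable. Let a maximum matching from $V\setminus S$ to $V$ along arcs leave $d$ tails unmatched. Then the least number of vertices whose in-neighbor sets must be changed to make $(G,S)$ realizable is $\max(d,1)$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, the first problem asks for a smallest $S$ satisfying (L1) and (L2). This is solved in polynomial time in \cite{pequito}.

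In the second problem, each changed vertex enlarges a maximum matching by at most one arc, which gives the lower bound. A maximum matching leaves $|S|+d$ heads unmatched. Following it backward from a sensor leads to an unmatched head $v$ that has a path to $S$. Let $\max(d,1)$ unmatched heads, including $v$, read every vertex. Then (L1) and (L2) hold.
\end{proof}

\begin{remark}
The looped star needs no change in Corollary \ref{cor:min}, whereas $n-1$ changes are needed to make it a single observed path as in \cite{zhu}. This difference is the cost of guaranteeing observability for all rules.
\end{remark}

\subsection{The Alphabet Size for Controllability}
Now regard the vertices $v\in S$ as inputs, with $x_v[t+1]=u_v[t]$. The network is \emph{controllable} if, for some $T$, every state can be steered to every state in exactly $T$ steps. Let $q_c(n)$ be the least integer such that, for all $q\ge q_c(n)$, every $n$-vertex marked digraph whose reverse is a Lin graph has a controllable network on it. Here rules may ignore some of their arguments.

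\begin{theorem}\label{thm:control}
$q_c(n)=(1+o(1))\sqrt{2\ln n/\ln\ln n}$.
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
For linear rules, transposition shows that observing a digraph and controlling its reverse require the same field. Theorems \ref{thm:lower} and \ref{thm:control} show that this duality fails for general rules on large looped stars.
\end{remark}

\section{Conclusion}
Lin's conditions characterize the interaction digraphs of observable finite-valued networks already over alphabets of size $n^{o(1)}$, which linear rules cannot achieve. For digraphs with all loops or only short cycles, the required number of bits has been determined asymptotically. For arbitrary Lin graphs it remains between $(1-o(1))\log\log n$ and $O((\log n)^{7/8})$. The rules constructed here depend on the whole digraph, and no polynomial bound on the observation time is claimed.

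\section*{Appendix: Proof of Theorem \ref{thm:control}}
On the reversed looped star, two leaves with the same rule and the same initial state remain equal. Controllability thus forces $q^{q^2}\ge n-1$, which gives the lower bound.

For the upper bound, let $q\ge5$ and $Q=\mathbb Z_q$. Consider the Latin squares with rows $(\pi_a)_{a\in Q}$ in which $\pi_0$ is the $3$-cycle $(3\,2\,1)$ and $\pi_1(x)=x+1$. A $k$-regular bipartite graph with $q$ vertices on each side has at least $q!(k/q)^q$ perfect matchings, by the Egorychev--Falikman theorem \cite{vanlint}. Adding rows one at a time shows that the number $M$ of these squares is at least $\exp((1-o(1))q^2\ln q)$. It therefore suffices to construct a controllable network whenever $M>2n\log q$.

For each $a$, let $\bar\pi_a\in\operatorname{Sym}(q)^M$ list the $a$th rows of all the squares, and let $\Gamma$ be the group that these elements generate. We claim that $\Gamma\supseteq\operatorname{Alt}(q)^M$. The elements $\bar\pi_0,\bar\pi_1$ generate a group containing the diagonal copy of $\operatorname{Alt}(q)$. Let $N_j$ be the subgroup of $\Gamma\cap\operatorname{Alt}(q)^M$ that is trivial in coordinate $j$.

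Two squares $i\ne j$ differ in some row $a$, and $\operatorname{Alt}(q)$ has trivial centralizer in $\operatorname{Sym}(q)$. Conjugating a suitable diagonal element by $\bar\pi_a$ and dividing by another diagonal element thus gives an element of $N_j$ that is nontrivial at $i$. By simplicity, $N_j$ projects onto $\operatorname{Alt}(q)$ at $i$. The iterated commutator of the $N_j$, $j\ne i$, is then the whole $i$th factor. This proves the claim.

Every element of $\operatorname{Alt}(q)^M$ is a product of commutators. Writing inverses as $(3|\Gamma|-1)$th powers expresses it as a positive word in the $\bar\pi_a$ of length divisible by $3$. Padding with $\bar\pi_0^3=1$ gives any finite set of such words a common length.

Reverse the decomposition of Section \ref{sec:rings}. Each stem now starts at an input, and each ring has an entry vertex that reads a vertex of its parent. On reading $a$, the entry vertex applies $\pi_a$ to the symbol of its predecessor, using a square chosen for that ring. All other non-input vertices copy their predecessors. The zero state is fixed under zero input, and the stems alone are controllable. We add the rings one at a time, parents first.

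Let the next ring have length $\ell$ and read the vertex $v$. Along the path from the input to $v$, each rule is bijective in the symbol of the preceding vertex. Its other argument, if any, is farther from the input. So after a fixed delay the inputs can make $v$ display any prescribed word.

A run of the current network whose length is divisible by $\ell$ permutes each of the $\ell$ symbols on the new ring, using every $\ell$th letter displayed by $v$. Taking all $M$ squares at once, the run defines an element of $\Gamma^\ell$. By the preceding paragraphs, every element of the normal subgroup $\mathsf A=(\operatorname{Alt}(q)^M)^\ell$ arises from some such run.

Those runs that go from zero to zero define a subgroup $H$. By controllability, we can fix runs of length divisible by $\ell$ from zero to each state and from each state to zero. It follows that $\mathsf A$ is covered by at most $q^{2n}$ sets $\alpha H\beta$, one for each pair of endpoints. Each meets $\mathsf A$ in at most $|H\cap\mathsf A|$ elements, so $H\cap\mathsf A$ has index at most $q^{2n}<2^M$ in $\mathsf A$. Hence, for at least one square, its projection to $\operatorname{Alt}(q)^\ell$ is onto. Give this square to the new ring.

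The states of the enlarged network that lie over the old zero state are now mutually reachable. Every state can reach one of them. Every state can also be reached from one of them, because a fixed run acts bijectively on the new ring. The transition graph is thus strongly connected and has a loop at zero, so the enlarged network is controllable. \hfill$\square$

\end{document}
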